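# Asymptotic Normality of the Empirical Uniform Threshold Quantizer: the Exact Condition and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jörnsten and Yu state that the bin-width minimizing the empirical distortion of an $L$-level uniform threshold quantizer is asymptotically normal at rate $\sqrt n$. Their setting is a finite second moment, a density that is smooth at the thresholds, and a unique non-degenerate optimum. In this generality the statement is false: it fails for the Laplacian source at every $L\ge3$. We show that, in the same setting, their conclusion holds if and only if the optimal quantizer satisfies the nearest neighbor condition at each threshold where the density is positive. This is always so for $L=2$. The proof replaces empirical process theory by an algebraic identity and Doob's inequality. When the condition fails, the rate is $n^{1/3}$ and the limit is a scaled Chernoff distribution. Estimating the centroids changes neither limit.

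**Index terms:** Uniform threshold quantizer, non-parametric estimation, central limit theorem, martingale, cube root asymptotics.

## 1 Introduction

A uniform threshold quantizer (UTQ) has equally spaced thresholds and reconstructs each bin at its centroid. A forward adaptive coder can choose the spacing by minimizing the mean squared error on a batch of $n$ observations. The main theorem of Jörnsten and Yu [6, Theorem 3.1] asserts that this choice obeys a central limit theorem (CLT) at the parametric rate.

With unconstrained thresholds the problem is $k$-means clustering, for which Hartigan [5] proved a CLT on the line and Pollard [8] in any dimension (cf. also [2] for two clusters). The argument in [6] follows Pollard. It invokes his general CLT for minimizers (cf. [9, Chapter VII]), and seeks the required stochastic equicontinuity from the theory of classes with polynomial discrimination. The usual textbook alternative [11, Theorem 5.23] rests on bracketing entropy and needs a loss that is Lipschitz in the parameter. The UTQ loss, however, is in general discontinuous in the bin-width.

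Discontinuous losses are known to produce cube root rates (cf. [4], [7]). The closest example is the least squares split point of a regression tree, studied by Bühlmann and Yu [3] and by Banerjee and McKeague [1]. We find the same effect for the UTQ, so the theorem of [6] cannot be proved as it stands. We know of no earlier correction.

What we prove is the strongest statement that remains available. Under the regularity conditions of [6], we obtain its conclusion, with the same variance, in every case where that conclusion is true, and we disprove it in all other cases. The proof splits the loss into a part with frozen bins and a part carried by short intervals at the thresholds. The first part involves finitely many sample means. The second involves counts in nested intervals, which form a martingale once normalized. The only probabilistic tools are the law of large numbers, the classical CLT and Doob's inequality. No entropy bound, symmetrization, chaining or general theorem on M-estimators is needed.

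The individual devices are classical. The martingale is a standard one for empirical distribution functions (cf. [10]), the consistency argument is Wald's [13], and the final completion of the square is as in Pollard [9].

Section 2 sets up the problem and gives the identity. Section 3 states the limit theorems and locates the gap in [6]. Section 4 applies them to specific sources, including the Laplacian counterexample, and Section 5 concludes. The limit theorems are proved in the Appendix.

## 2 Uniform Threshold Quantization

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on $[0,\infty)$; for a symmetric source these are the magnitudes. Fix $L\ge2$. The bins of width $t>0$ are

$$B_j(t)=[(j-1)t,\,jt)\quad(1\le j<L),\qquad B_L(t)=[(L-1)t,\,\infty).$$

The last bin is unbounded, as in Sections 2 and 4 of [6]. If it were cut off at $Lt$, the distortion would tend to zero with $t$ and have no positive minimizer.

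Let $c_j(t)$ be the centroid of $B_j(t)$ under $P$, taken to be $0$ for a bin of mass zero. Writing $Pg=\int g\,dP$, define the loss and the distortion by

$$f_t(x)=\sum_{j=1}^L(x-c_j(t))^2\,1_{B_j(t)}(x),\qquad F(t)=Pf_t .$$

Our regularity conditions are the following.

- **(R1)** $P$ has a density $p$ and a finite second moment.
- **(R2)** $F$ has a unique minimizer $t^*\in(0,\infty)$, and every $B_j(t^*)$ has positive probability.
- **(R3)** $p$ is differentiable at the thresholds $b_j=jt^*$, $1\le j<L$, and $V=F''(t^*)$ exists and is positive.

Conditions (R1) and (R3) come from the Appendix of [6], with slightly less smoothness. Condition (R2) is implicit there, since it makes the minimizer and its centroids well defined.

Write $B_j=B_j(t^*)$ and $c_j=c_j(t^*)$. The derivatives $c_j'=c_j'(t^*)$ exist because $p$ is continuous at the thresholds and $PB_j>0$. For $x$ not a threshold, the derivative of $f_t(x)$ at $t^*$ is

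$$\Delta(x)=-2\sum_{j=1}^L c_j'\,(x-c_j)\,1_{B_j}(x).$$

It satisfies $P\Delta=0$ and $P\Delta^2<\infty$. This derivative does not register the jump in the loss when a threshold crosses $x$. We measure the jumps by

$$a_j=(b_j-c_j)^2-(b_j-c_{j+1})^2,\qquad \kappa=\sum_{j=1}^{L-1}j\,p(b_j)\,a_j^2 .$$

Thus $\kappa=0$ exactly when the *nearest neighbor condition* $b_j=(c_j+c_{j+1})/2$ holds at each threshold with $p(b_j)>0$.

For $t=t^*+h$, put $d_j=c_j(t)-c_j=hc_j'+o(h)$, and for $1\le j<L$ put

$$I_{j,h}=1_{[0,\,b_j+jh)}-1_{[0,\,b_j)},\qquad g_{j,h}(x)=(x-c_j(t))^2-(x-c_{j+1}(t))^2 .$$

Up to the sign of $h$, the function $I_{j,h}$ is the indicator of the interval $S_{j,h}$ between $b_j$ and $b_j+jh$. The function $g_{j,h}$ is affine in $x$. As $h\to0$ its slope stays bounded, and $g_{j,h}(b_j)=a_j+O(h)$.

With $I_{0,h}=I_{L,h}=0$ we have $1_{B_j(t)}=1_{B_j}+I_{j,h}-I_{j-1,h}$. Substituting this in $f_t$ gives the identity on which the paper rests:

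$$f_{t^*+h}-f_{t^*}=\sum_{j=1}^{L}\big[d_j^2-2d_j(x-c_j)\big]1_{B_j}+\sum_{j=1}^{L-1}g_{j,h}\,I_{j,h}. \tag{1}$$

**Proposition 2.1** *Under (R1)–(R3), $\sum_{j=1}^{L-1}j\,p(b_j)\,a_j=0$. In particular, $\kappa=0$ when $L=2$.*

*Proof:* Integrate (1) against $P$. The first sum gives $\sum_j d_j^2\,PB_j=O(h^2)$, and the second gives $h\sum_j j\,p(b_j)a_j+o(h)$. Now use $F'(t^*)=0$. ∎

**Remark 2.1** An optimal $k$-means quantizer can move each threshold separately, so each jump vanishes. A UTQ has a single parameter, and optimality forces only a weighted sum of the jumps to vanish.

## 3 Non-parametric Estimation of the Bin-width

Let $P_n$ be the empirical measure and $\nu_n=P_n-P$. As in [6], an *empirical minimizer* is any estimate $\hat t_n>0$ such that

$$P_nf_{\hat t_n}\le\inf_{t>0}P_nf_t+o_P(n^{-1}). \tag{2}$$

**Theorem 3.1** *Assume (R1)–(R3), and let $\hat t_n$ satisfy (2).*

*(a) If $\kappa=0$, then $\hat t_n-t^*=-V^{-1}\nu_n\Delta+o_P(n^{-1/2})$, and hence*

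$$\sqrt n\,(\hat t_n-t^*)\to N\big(0,\;P(\Delta^2)V^{-2}\big)\quad\text{in distribution.}$$

*(b) If $\kappa>0$, then $\sqrt n\,(\hat t_n-t^*)$ is not bounded in probability, so it has no limit distribution.*

*Proof:* Given in the Appendix.

Part (a) is the conclusion of [6, Theorem 3.1]. By part (b), any further regularity conditions that yield this conclusion must imply $\kappa=0$, and so are covered by (a).

**Remark 3.1** The gap in [6] is the bound $|r(x,t,t^*)|\le D(1+|x|)$ for the remainder $r=(f_t-f_{t^*}-h\Delta)/|h|$. Its derivation compares the old and new centroids with the same index, which misses the points that change bins. By (1), $|r|=|a_j|/|h|+O(1)$ on $S_{j,h}$. The bound therefore fails whenever some $a_j\ne0$.

In practice the centroids are unknown. Let $\hat f_t$ be the loss $f_t$ with the centroids computed under $P_n$, and let $\hat t_n^{\,e}$ satisfy (2) with $\hat f$ in place of $f$.

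**Corollary 3.1** *Under (R1)–(R3), both parts of Theorem 3.1 hold for $\hat t_n^{\,e}$.*

*Proof:* Given in the Appendix.

Consequently, whenever the CLT holds, the additional variance $C$ in [6, Corollary 3.1] is zero rather than positive.

The next result describes the case $\kappa>0$. It is a supplement, and is not used for Theorem 3.1 or Corollary 3.1.

**Proposition 3.1** *Assume (R1)–(R3) and $\kappa>0$. Then $n^{1/3}(\hat t_n-t^*)$ and $n^{1/3}(\hat t_n^{\,e}-t^*)$ both converge in distribution to*

$$(4\kappa/V^2)^{1/3}\,\operatorname*{argmin}_{s\in\mathbb R}\{s^2+W(s)\},$$

*where $W$ is a standard two-sided Brownian motion.*

*Proof:* Given in the Appendix.

## 4 Results for Specific Sources

**Proposition 4.1** *(i) If (R1)–(R3) hold, $p$ is strictly decreasing on $[0,\infty)$ and $L\ge3$, then $\kappa>0$.*

*(ii) The Laplacian magnitude density $p(x)=\lambda e^{-\lambda x}$ satisfies (R1)–(R3) for every $L\ge2$. Hence the conclusion of [6, Theorem 3.1] holds for this source when $L=2$ and fails for every $L\ge3$.*

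*Proof:* (i) The bins $B_1$ and $B_2$ both have length $t^*$, and their centroids lie strictly to the left of their midpoints. So $b_1-c_1>t^*/2>c_2-b_1>0$, which gives $a_1>0$. Also $p(b_1)>0$.

(ii) By scaling, take $\lambda=1$. The conditional variance is $1-\big(\frac{t/2}{\sinh(t/2)}\big)^2$ in each bounded bin. It is $1$ in the last bin, which has mass $e^{-(L-1)t}$. Therefore $F=1-H$, where

$$H(t)=\Big(\frac{t/2}{\sinh(t/2)}\Big)^2\big(1-e^{-(L-1)t}\big).$$

The function $H$ is positive and tends to zero at $0$ and at $\infty$. Since $\sinh u>u$ for $u>0$,

$$(\log H)''(t)=-\frac2{t^2}+\frac1{2\sinh^2(t/2)}-\frac{(L-1)^2e^{(L-1)t}}{(e^{(L-1)t}-1)^2}<0 .$$

So $H$ has a unique maximizer $t^*$, and $V=-H(t^*)(\log H)''(t^*)>0$. The remaining conditions are immediate. The last assertion follows from (i), Proposition 2.1 and Theorem 3.1. ∎

Every generalized Gaussian magnitude density is strictly decreasing, so part (i) applies to it whenever (R2) and (R3) hold. Part (ii) covers the Laplacian simulations of [6], which use $L=8$ and $L=20$.

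The case $\kappa=0$ also occurs for every $L$. For the uniform distribution on $[0,1]$, bins meeting $[0,1]$ in lengths $l_j$ give distortion $\sum_j l_j^3/12$. Hence $t^*=1/L$ is the unique minimizer, $V=(L-1)/2$, and all $a_j$ vanish. Theorem 3.1(a) applies.

## 5 Concluding Remarks

Under (R1)–(R3), the number $\kappa$ decides how fast the empirical bin-width converges. Changing the bin-width by $h$ moves about $n\,j\,p(b_j)|h|$ observations across the $j$-th threshold, and each changes its loss by about $a_j$. When $\kappa=0$ the resulting fluctuation is negligible, and the CLT reduces to the CLT for the single average $P_n\Delta$. When $\kappa>0$ the fluctuation has order $\sqrt{\kappa|h|/n}$ and dominates that average. For the Laplacian source with three or more levels, the squared error of the empirical bin-width is accordingly of order $n^{-2/3}$ in probability, not $n^{-1}$.

## Appendix

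Conditions (R1)–(R3) are in force throughout. We use Doob's inequalities for a finite martingale $Y_1,\dots,Y_m$:

$$\Pr\big(\max_k|Y_k|>y\big)\le \frac{E|Y_m|}{y},\qquad E\max_k|Y_k|^q\le\Big(\frac q{q-1}\Big)^qE|Y_m|^q\quad(q>1).$$

**Lemma A.1** *Let $\mathcal C$ be a countable family of Borel sets of positive probability, totally ordered by inclusion. Put $R(C)=P_nC/PC$ and $\alpha=\inf_{\mathcal C}PC$. Then*

$$\Pr\big(\sup_{\mathcal C}R>y\big)\le\frac1y,\qquad\text{and, if }\alpha>0,\qquad E\sup_{\mathcal C}(R-1)^2\le\frac{4(1-\alpha)}{n\alpha}.$$

*Proof:* By monotone convergence it suffices to treat a finite chain $C_1\supset\dots\supset C_m$. Given which observations lie in each of $C_1,\dots,C_k$, an observation in $C_k$ lies in $C_{k+1}$ with probability $PC_{k+1}/PC_k$. So $R(C_k)$ is a non-negative martingale with mean one. Its last term has variance $(1-PC_m)/(nPC_m)$. Apply Doob's inequalities. ∎

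Define

$$D_j(h)=\nu_nI_{j,h},\qquad \omega_n(\delta)=\max_j\sup_{|h|\le\delta}|D_j(h)| .$$

Since $I_{j,h}$ is left continuous in $h$, suprema over $h$ reduce to countable ones. For each $j$ and each sign of $h$, the complements of the intervals $S_{j,h}$ are nested. Moreover $|D_j(h)|\le|R(S_{j,h}^c)-1|$ and $PS_{j,h}=O(|h|)$. Lemma A.1 thus gives a constant $K_0$ such that, for all small $\delta$ and all $n$,

$$E\,\omega_n(\delta)^2\le K_0\,\delta/n. \tag{3}$$

**Lemma A.2** *Put $M_n(h)=P_n(f_{t^*+h}-f_{t^*})$ and $W_n(h)=\sum_{j:\,p(b_j)>0}a_jD_j(h)$. For any constants $\delta_n\to0$,*

$$M_n(h)=\tfrac12Vh^2+h\,\nu_n\Delta+W_n(h)+o_P(1)\,(h^2+n^{-1}), \tag{4}$$

*where the $o_P(1)$ is uniform over $|h|\le\delta_n$.*

*Proof:* Write $P_n=P+\nu_n$. The contribution of $P$ is $F(t^*+h)-F(t^*)=\frac12Vh^2+o(h^2)$. For $\nu_n$ we use (1). An error of the form $|h|\,o_P(n^{-1/2})$ is admissible, because $|h|n^{-1/2}\le h^2+n^{-1}$.

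The variables $\nu_n1_{B_j}$ and $\nu_n[(x-c_j)1_{B_j}]$ do not depend on $h$ and are $O_P(n^{-1/2})$. So the first sum in (1) contributes $h\,\nu_n\Delta+o(|h|)\,O_P(n^{-1/2})$.

For the second sum, apply $\nu_n$ to the pointwise identity

$$(x-b_j)\,I_{j,h}(x)=j\int_0^h\big(I_{j,h}(x)-I_{j,u}(x)\big)\,du .$$

This shows that every affine function $\ell$, with slope $\ell'$, satisfies

$$\big|\nu_n(\ell I_{j,h})-\ell(b_j)D_j(h)\big|\le 2j\,|\ell'|\,|h|\,\omega_n(|h|). \tag{5}$$

Taking $\ell=g_{j,h}$, the second sum contributes $\sum_ja_jD_j(h)+O(|h|)\,\omega_n(\delta_n)$. By (3), $\omega_n(\delta_n)=o_P(n^{-1/2})$.

It remains to discard the indices with $p(b_j)=0$. For these $p'(b_j)=0$, since $p\ge0$, and so $PS_{j,h}=o(h^2)$. Almost surely, none of the $S_{j,h}$ of probability zero contains an observation. The first bound of Lemma A.1, applied to the others for each sign of $h$, gives $|D_j(h)|\le O_P(1)\,PS_{j,h}=o_P(1)\,h^2$ uniformly. ∎

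Any random sequence $h_n=o_P(1)$ may be substituted in (4), because $\Pr(|h_n|\le\delta_n)\to1$ for some constants $\delta_n\to0$. The next lemma, which is assumed in [6], allows us to substitute the estimation error.

**Lemma A.3** *Both $\hat t_n$ and $\hat t_n^{\,e}$ converge to $t^*$ in probability.*

*Proof:* For $\theta=(t,y_1,\dots,y_L)$ in the compact set $[0,\infty]^{L+1}$, let $m_\theta(x)=(x-y_j)^2$ for $x\in B_j(t)$. Here all points lie in the last bin when $t=0$ and in the first when $t=\infty$, so that $F(0)=F(\infty)=\operatorname{Var}X_1$. Since $F\le\operatorname{Var}X_1$ everywhere, (R2) gives $Pm_\theta\ge F(t)>F(t^*)$ for every $t\ne t^*$ in $[0,\infty]$.

Fix such a $\theta$. For all but finitely many $x$, the map $\theta'\mapsto m_{\theta'}(x)\in[0,\infty]$ is continuous at $\theta$. By monotone convergence, some open box $U\ni\theta$ has $P(\inf_{\theta'\in U}m_{\theta'})>F(t^*)$. Finitely many such boxes cover $\{|t-t^*|\ge\varepsilon\}$. By the law of large numbers there is an $\eta>0$ such that, with probability tending to one, $P_nm_\theta>F(t^*)+\eta$ throughout this set.

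Each of the two criteria, evaluated at its estimate, has the form $P_nm_\theta$ with $t$ equal to that estimate. Each is at most $P_nf_{t^*}+o_P(1)=F(t^*)+o_P(1)$, by (2) and $P_n\hat f_{t^*}\le P_nf_{t^*}$. So both estimates lie within $\varepsilon$ of $t^*$ with probability tending to one. ∎

**Proof of Theorem 3.1.** Let $\hat h=\hat t_n-t^*$.

(a) If $\kappa=0$, then $W_n\equiv0$. Put $\tilde h=-\nu_n\Delta/V=O_P(n^{-1/2})$. Subtracting (4) at $\tilde h$ from (4) at $\hat h$, and using (2),

$$\tfrac12V(\hat h-\tilde h)^2+o_P(1)(\hat h^2+n^{-1})=M_n(\hat h)-M_n(\tilde h)\le o_P(n^{-1}).$$

Since $\hat h^2\le2(\hat h-\tilde h)^2+O_P(n^{-1})$, this gives

$$\big(\tfrac12V-o_P(1)\big)(\hat h-\tilde h)^2\le o_P(n^{-1}).$$

Hence $\hat h=\tilde h+o_P(n^{-1/2})$. The classical CLT for $\sqrt n\,\nu_n\Delta$ finishes the proof of (a).

(b) Let $h_n=n^{-1/3}$. For large $n$ the intervals $S_{j,h_n}$ are disjoint, with probabilities $j\,p(b_j)h_n+o(h_n)$. So $n^{2/3}W_n(h_n)$ is a sum of $n$ i.i.d. centered terms, each bounded by $O(n^{-1/3})$, whose total variance tends to $\kappa$. By Lindeberg's CLT and (4), $n^{2/3}M_n(h_n)\to N(V/2,\kappa)$ in distribution. Therefore the probability of the event

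$$A_n=\{M_n(h_n)<-n^{-2/3}\}$$

tends to some $\rho>0$.

On the other hand, for each fixed $K$, (3) and (4) give

$$\sup_{|h|\le K/\sqrt n}|M_n(h)|=O_P(n^{-3/4})=o_P(n^{-2/3}).$$

Since $M_n(\hat h)\le M_n(h_n)+o_P(n^{-1})$, it follows that $\Pr(A_n,\ \sqrt n|\hat h|\le K)\to0$. Thus $\liminf_n\Pr(\sqrt n|\hat h|>K)\ge\rho$ for every $K$. ∎

**Proof of Corollary 3.1.** The preceding proof used the criterion only through (2), (4) and consistency. It therefore suffices to establish (4) for $P_n(\hat f_{t^*+h}-\hat f_{t^*})$.

Put $N_j(t)=P_n[(x-c_j(t))1_{B_j(t)}]$. By the definition of the centroid, $P_n$ may be replaced here by $\nu_n$. Expanding the square in each bin, and omitting empty bins,

$$P_n\hat f_t=P_nf_t-T_n(t),\qquad T_n(t)=\sum_j\frac{N_j(t)^2}{P_nB_j(t)}.$$

Let $t=t^*+h$. By (3) and (5), uniformly over $|h|\le\delta_n$,

$$N_j(t)-N_j(t^*)=-d_j\,\nu_n1_{B_j}+\nu_n\big[(x-c_j(t))(I_{j,h}-I_{j-1,h})\big]=o_P(n^{-1/2}).$$

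Also $N_j(t^*)=O_P(n^{-1/2})$, and (3) gives $P_nB_j(t)=PB_j+o_P(1)$ uniformly, with $PB_j>0$. Hence $T_n(t)-T_n(t^*)=o_P(n^{-1})$ uniformly, which is absorbed in the remainder of (4). ∎

**Proof of Proposition 3.1.** Let $\hat h$ be the error of either estimate and $M_n$ the corresponding centered criterion, so that (4) holds.

We first bound the rate. For $p(b_j)>0$ and a small fixed $\delta$, apply the second bound of Lemma A.1 to the intervals $S_{j,h}$ with $n^{-1/3}\le|h|\le\delta$, one sign at a time. Here $\alpha$ is of exact order $n^{-1/3}$, so $|W_n(h)|\le O_P(n^{-1/3})|h|$ uniformly in this range. On the event $|\hat h|\ge n^{-1/3}$, the inequality $M_n(\hat h)\le o_P(n^{-1})$ and (4) now give

$$\big(\tfrac12V-o_P(1)\big)\hat h^2\le O_P(n^{-1/3})\,|\hat h| .$$

Thus $\hat h=O_P(n^{-1/3})$.

Next put $Z_n(s)=n^{2/3}W_n(sn^{-1/3})$. Its covariance at $s,s'$ tends to $\kappa\min(|s|,|s'|)$ if $ss'>0$, and to $0$ otherwise. By Lindeberg's CLT, its finite-dimensional distributions converge to those of $\sqrt\kappa\,W$.

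For tightness, cut $[-K,K]$ into $O(1/\eta)$ blocks of length at most $\eta$. On a block, the increments of $D_j(sn^{-1/3})$ from the left endpoint are the values of $\nu_n$ on nested intervals of probability at most $\pi=O(\eta n^{-1/3})$. Apply Doob's inequality with $q=4$ to the centered martingale $R-1$ of Lemma A.1 for their complements. The relevant binomial fourth central moment is at most $3(n\pi)^2+n\pi$. So the oscillation of $Z_n$ on a block has fourth moment $O(\eta^2+\eta n^{-2/3})$. The probability that the oscillation exceeds $\varepsilon$ on some block is then $O((\eta+n^{-2/3})/\varepsilon^4)$, which proves tightness.

By (4), the processes $Y_n(s)=n^{2/3}M_n(sn^{-1/3})$ therefore converge in distribution, in the uniform norm on each compact interval, to $Y(s)=\frac12Vs^2+\sqrt\kappa\,W(s)$. This process is continuous and tends to $\infty$ as $|s|\to\infty$. Its minimizer is almost surely unique, because a continuous Gaussian process on $\mathbb R$ with non-degenerate increments almost surely attains its infimum at most once [7, Lemma 2.6].

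The argmin theorem [12, Theorem 3.2.2] (cf. [7, Theorem 2.7]) states that, under such convergence to a continuous process with a unique minimizer, any $s_n=O_P(1)$ with $Y_n(s_n)\le\inf Y_n+o_P(1)$ converges in distribution to that minimizer. Take $s_n=n^{1/3}\hat h$. Brownian scaling gives the constant $(4\kappa/V^2)^{1/3}$. ∎
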